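# Strong Converse Exponents for Two-Way Remote Source Coding and the Uncomputability of Parallel Repetition Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe a finite-alphabet memoryless source through noise and exchange messages under a sum-rate constraint. We study the exponent at which the best probability of meeting the distortion constraints decays. When one terminal reconstructs, we give a single-letter formula for every fixed number of messages, and we show that the exponent under unlimited interaction is computable. When both terminals reconstruct, we show that no algorithm approximates the exponent of a given source within any fixed additive constant, even for independent observations. It follows that no algorithm approximates the parallel repetition rate $\lim_n\omega(G^n)^{1/n}$ of a given classical two-prover game within any constant factor, even for free projection games. In the negative results the alphabets are part of the input, and the proof is a reduction from the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick for subgroup tests.

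## I. Introduction

Let $X^n$ be a discrete memoryless source that is hidden from the terminals. In the remote lossy source coding problem of Dobrushin and Tsybakov [1], a helper describes a noisy observation $Y^n$ to a receiver, which must reconstruct $X^n$ within distortion $\Delta$. Below the rate-distortion function, the probability of success decays exponentially. Wu and Joudeh [2] found the exact exponent, called the strong converse exponent, and recovered from it the deception exponent of Kang *et al.* [3]. Watanabe [4] found the exact exponent of Wyner–Ziv coding, improving a bound of Oohama [5]. These results concern one message and one reconstruction.

When the receiver has its own observation $Z^n$, the terminals can gain by talking back and forth. Kaspi [6] determined the rate region for a fixed number of messages, and Ma and Ishwar [7] characterized the limit of infinitely many messages. For function computation this limit is the information complexity [8], which is computable [9]. Tyagi and Watanabe [10] proved the strong converse for interactive function computation, and Suruga [11] proved exponential decay at every rate below the information complexity. To our knowledge, the exact exponent was not known for more than one message.

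In this work, we show that the answer depends on how many terminals reconstruct. With one reconstruction, the exponent has a single-letter formula for each fixed number of messages, which contains the formulas of [2] and [4]. These exponents converge at an effective rate to the exponent under unlimited interaction. With two reconstructions, as in Kaspi's original problem, the exponent is uncomputable, although the rate region for a fixed number of messages is still single-letter.

The negative result reaches beyond source coding. At zero rate, two terminals that both reconstruct are playing $n$ copies of a two-prover game $G$ in parallel. Raz [12] proved that the winning probability $\omega(G^n)$ decays exponentially whenever $\omega(G)<1$. The base of this decay, $\omega_\infty(G)=\lim_n\omega(G^n)^{1/n}$, has been bounded through multiplicative relaxations [13]–[15]. We prove that it cannot be computed. The players here are classical, so each $\omega(G^n)$ is a finite maximum, unlike the entangled value shown to be uncomputable in [16]. Our reduction starts from the theorem on subgroup tests in [17], [18], which builds on [16]. Other undecidability results in network information theory appear in, e.g., [19], [20].

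We use the notation of the method of types [21]. All alphabets are finite. Sequences are written as $x^n$ or $\boldsymbol x$, and $\mathcal T_n(\cdot)$ denotes a type class or conditional type class. We write $a_n\,\dot\ge\,b_n$ if $\liminf_n\frac1n\log(a_n/b_n)\ge0$. Let $|a|^+\triangleq\max\{a,0\}$ and $[N]\triangleq\{1,\dots,N\}$. Logarithms are to base 2, and $h$ is the binary entropy function.

## II. Problem Setup and Main Results

Let $V=(X,Y,Z)$ have pmf $P$ with support $\mathcal V$, and let $V^n\sim P^n$. The helper observes $Y^n$ and the receiver observes $Z^n$. In a $t$-message code, they alternately send

$$M_k=f_k(Y^n,M^{k-1})\quad(k\text{ odd}),\qquad M_k=f_k(Z^n,M^{k-1})\quad(k\text{ even}),$$

and the receiver outputs $\hat X^n=g(Z^n,M^t)$. The code has rate $R\ge0$ if the transcript $M^t$ takes at most $2^{nR}$ values. Messages may be empty, so this covers protocols in which the order of speaking is adaptive.

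Let $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ be a distortion measure with per-letter average $\bar d$. We assume $\Delta\ge\min\{d(x,\hat x):P_X(x)>0\}$, since success is otherwise impossible. Let $p_t(n,R,\Delta)$ be the largest value of $\mathbb P\{\bar d(X^n,\hat X^n)\le\Delta\}$ over $t$-message codes of rate $R$. Let $p_\infty\triangleq\sup_tp_t$, which allows the number of messages to grow with $n$. For $1\le t\le\infty$, define

$$E_t(R,\Delta)\triangleq\lim_{n\to\infty}-\frac1n\log p_t(n,R,\Delta).$$

Codes can be run side by side, so by Fekete's lemma the limit exists and equals the infimum over $n$. In particular, $E_\infty=\inf_tE_t$.

In the problem with two reconstructions, the helper also outputs $\check X^n=g'(Y^n,M^t)$. Success then also requires $\bar d'(X^n,\check X^n)\le\Delta'$ for a second distortion measure $d'$. We denote the resulting exponent by $E_t^{(2)}(R,\Delta,\Delta')$.

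### A. Main Results

Consider a pmf $Q$ of $(V,U_1,\dots,U_t,\hat X)$ with $V\in\mathcal V$. Define

$$r_k\triangleq(-1)^{k-1}\big[I(U_k;Y|U^{k-1})-I(U_k;Z|U^{k-1})\big]$$

and

$$S(Q)\triangleq D(Q_V\|P)+\sum_{k\text{ odd}}I(U_k;V|Y,U^{k-1})+\sum_{k\text{ even}}I(U_k;V|Z,U^{k-1})+I(\hat X;V|Z,U^t).$$

**Theorem 1.** For every finite $t\ge1$,

$$E_t(R,\Delta)=\min_{Q:\ \mathbb E_Q[d(X,\hat X)]\le\Delta}\ S(Q)+\Big|\sum_{k=1}^t|r_k|^+-R\Big|^+.\tag{1}$$

It suffices to take $|\mathcal U_k|\le|\mathcal V|+t+2$.

*Proof:* See Sections III and IV. ∎

We next consider unlimited interaction, and identify rates at which interaction does not help.

**Proposition 1.**

(a) There is a constant $C$, computable from $|\mathcal V|$, such that for all $t\ge8$,

$$0\le E_t(R,\Delta)-E_\infty(R,\Delta)\le C\,t^{-1/3}\log t.$$

For rational $P,d,R,\Delta$ and every $t\le\infty$, the exponent $E_t(R,\Delta)$ can be computed to any prescribed accuracy.

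(b) If $R$ minimizes $E_1(R',\Delta)+\rho R'$ over $R'\ge0$ for some $\rho\in[\frac12,1]$, then $E_\infty(R,\Delta)=E_1(R,\Delta)$.

*Proof:* See Section V. ∎

For $t=1$ and $X=(Y,Z)$, Theorem 1 is [4, Theorem 1]. For $t=1$ and constant $Z$, the objective in (1) is $D(Q_V\|P)+I(U_1,\hat X;V)-\min\{I(U_1;Y),R\}$. This is at least

$$D(Q_V\|P)+\max\{I(X;\hat X|Y),\ I(V;\hat X)-R\},$$

with equality for $U_1=\hat X$, which gives [2, Theorem 1].

Our main result is that nothing of this kind is possible with two reconstructions.

**Theorem 2.** Fix $R\ge0$, $1\le t\le\infty$ and $C>0$. No algorithm takes a rational pmf $P$ and $\{0,1\}$-valued distortion measures $d,d'$ on arbitrary finite alphabets and returns $E^{(2)}_t(R,0,0)$ within $C$. This remains true if $Y$ and $Z$ are independent, $X=(Y,Z)$, and every source letter has a zero-distortion reconstruction under each of $d$ and $d'$.

*Proof:* See Section VI. ∎

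In a two-prover game $G$, two players receive questions drawn from a rational pmf and answer without communicating. They win if the questions and answers satisfy a given predicate. Let $\omega(G^n)$ be the best probability of winning all of $n$ independent copies played in parallel. The game is *free* if the two questions are independent. It is a *projection game* if, given the questions, each answer of the first player is accepted with at most one answer of the second.

**Corollary 1.** For every $C>1$, no algorithm approximates $\omega_\infty(G)$ within a factor $C$ for all free projection games $G$ with $\omega(G)>0$.

*Proof:* Take an instance with the three properties listed in Theorem 2, and set $R=0$. Use $Y,Z$ as questions, and accept when both distortions vanish. This game is free, has positive value, and satisfies $\omega_\infty(G)=2^{-E_t^{(2)}(0,0,0)}$. In the instances built in Section VI, the receiver has a unique correct answer, so they are projection games. ∎

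The numbers $\omega(G^n)^{1/n}$ are computable lower bounds converging to $\omega_\infty(G)$. Corollary 1 therefore shows that no algorithmically generated hierarchy of upper bounds converges to $\omega_\infty(G)$ for all these games.

## III. Achievability

In this section, we show that $E_t(R,\Delta)$ is at most the objective in (1) for every feasible $Q$. We first state a finite form of the matching lemma of Li and Anantharam [22], which Watanabe [4] used for one message.

**Lemma 1.** Order a finite set $\mathcal U\times[N]$ uniformly at random. A speaker holding $\mathcal A\subseteq\mathcal U$ selects the first pair $(u,m)$ in $\mathcal A\times[N]$ and sends $m$. A listener holding $\mathcal B\subseteq\mathcal U$ selects the first pair in $\mathcal B\times\{m\}$. For nonempty $\mathcal C\subseteq\mathcal A\cap\mathcal B$, both select the same pair in $\mathcal C\times[N]$ with probability at least

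$$\frac{|\mathcal C|}{|\mathcal A|+|\mathcal B|/N}.$$

*Proof:* A given $(u,m)\in\mathcal C\times[N]$ comes first in $(\mathcal A\times[N])\cup(\mathcal B\times\{m\})$ with probability at least $1/(N|\mathcal A|+|\mathcal B|)$. These $N|\mathcal C|$ events are disjoint. ∎

### A. Coding Scheme

Fix a feasible $Q$. Round its entries down to multiples of $1/n$, and put the remaining mass on a point of its support with least distortion. This gives feasible types $Q^{(n)}\to Q$. Choose $R_k\ge0$ such that

$$\sum_kR_k\le R,\qquad\sum_k|r_k-R_k|^+=\Big|\sum_k|r_k|^+-R\Big|^+.$$

In round $k$, the terminals apply Lemma 1 to $\mathcal U_k^n$ with $N=\lfloor2^{nR_k}\rfloor$ and a fresh shared ordering. Each terminal's set is the conditional type class of $U_k$ under $Q^{(n)}$, given its own observation and the sequences it selected earlier. It acts arbitrarily if this set is empty. After round $t$, the receiver draws $\hat{\boldsymbol x}$ uniformly from $\mathcal T_n(Q^{(n)}_{\hat X|ZU^t}|\boldsymbol z,\boldsymbol u^t)$, again acting arbitrarily if the set is empty.

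### B. Exponent Analysis

The source has type $Q^{(n)}_V$ with probability $\dot\ge\,2^{-nD(Q_V\|P)}$. Suppose the terminals agree on $\boldsymbol u^{k-1}$, and that $(\boldsymbol v,\boldsymbol u^{k-1})$ has the prescribed type. Apply Lemma 1 with $\mathcal C=\mathcal T_n(Q^{(n)}_{U_k|VU^{k-1}}|\boldsymbol v,\boldsymbol u^{k-1})$.

For odd $k$, the sizes of $\mathcal A$, $\mathcal B$ and $\mathcal C$ have exponents $H(U_k|Y,U^{k-1})$, $H(U_k|Z,U^{k-1})$ and $H(U_k|V,U^{k-1})$. Agreement and the prescribed type therefore survive round $k$ with probability

$$\dot\ge\ 2^{-n(I(U_k;V|Y,U^{k-1})+|r_k-R_k|^+)}.$$

For even $k$, the same bound holds with $Z$ in place of $Y$. The final draw completes the type $Q^{(n)}$ with probability $\dot\ge\,2^{-nI(\hat X;V|Z,U^t)}$, and the distortion is then at most $\Delta$. We multiply these bounds and fix the best realization of the randomness, which completes the achievability proof.

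## IV. Converse

In this section, we show that a code with success probability $p>0$ yields a feasible $Q$ whose objective is at most $-\frac1n\log p$. We follow the change of measure in [10] and the choice of auxiliary variable in [4]. The key point is that the rates of all messages after the first single-letterize with equality.

For odd $k$ we have $I(U_k;V|Y,U^{k-1})=I(U_k;V|Z,U^{k-1})-r_k$. The chain rule then gives, for every $Q$,

$$S(Q)=-\mathbb E\log P(V)-H(Z)-H(V|Z,U^t,\hat X)-\sum_{k\text{ odd}}r_k.\tag{2}$$

For the rest of this section, $V^n$ has the law $P^n$ conditioned on success. Define

$$n\bar r_k\triangleq(-1)^{k-1}\big[I(M_k;Y^n|M^{k-1})-I(M_k;Z^n|M^{k-1})\big].$$

This equals $H(M_k|Z^n,M^{k-1})$ for odd $k$ and $H(M_k|Y^n,M^{k-1})$ for even $k$. Hence

$$\bar r_k\ge0,\qquad\sum_k\bar r_k\le\frac1nH(M^t)\le R,\qquad n\sum_{k\text{ odd}}\bar r_k=H(M^t|Z^n).$$

The divergence of the conditioned law from $P^n$ is $-\log p$. Expanding $H(V^n)=H(Z^n,M^t,V^n)$ gives

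$$-\log p=-\mathbb E\log P^n(V^n)-H(Z^n)-H(V^n|Z^n,M^t)-n\sum_{k\text{ odd}}\bar r_k.\tag{3}$$

Let $J$ be uniform on $[n]$ and independent of $V^n$. Let $Q$ be the law of

$$V=V_J,\quad\hat X=\hat X_J,\quad U_1=(M_1,J,Y^{J-1},Z_{J+1}^n),\quad U_k=M_k\ \ (k\ge2).$$

This $Q$ is feasible. Since $\hat X^n$ is a function of $(Z^n,M^t)$,

$$H(V^n|Z^n,M^t)=\sum_jH(V_j|V^{j-1},Z^n,M^t)\le nH(V|Z,U^t,\hat X).\tag{4}$$

Telescoping $H(Y^j,Z_{j+1}^n|M^k)$ over $j$ shows that, for $k\ge1$,

$$H(Y^n|M^k)-H(Z^n|M^k)=n\big[H(Y|U^k)-H(Z|U^k)\big].$$

Put $\eta_Y=H(Y)-\frac1nH(Y^n)\ge0$, and define $\eta_Z\ge0$ in the same way. The last identity gives

$$r_1=\bar r_1+\eta_Y-\eta_Z,\qquad r_k=\bar r_k\ \ (k\ge2).$$

Together with (2)–(4), this yields

$$S(Q)\le-\frac1n\log p-\eta_Y,\qquad\sum_k|r_k|^+\le R+\eta_Y.$$

The objective in (1) is therefore at most $-\frac1n\log p$.

It remains to bound the alphabets. By (2), the optimization involves only $Q_V$, the distortion, $H(V|Z,U^t,\hat X)$, and the $t$ differences $H(Y|U^k)-H(Z|U^k)$. For $k=1,\dots,t$ in turn and each $u^{k-1}$, we reweight $U_k$ while keeping all laws conditioned on $u^k$ fixed. Preserving $Q_{V|u^{k-1}}$ and the listed quantities imposes at most $|\mathcal V|+t+2$ linear equations, including normalization. By Carathéodory's theorem, that many values of $U_k$ suffice. Compactness now shows that the minimum is attained, and Theorem 1 follows.

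## V. Convergence and Rate Regime

This section proves Proposition 1. For a pmf $q$ on $\mathcal V$, let $\delta(q)=H(q_Y)-H(q_Z)$. Given $Q$, let $q_k=Q_{V|U^k}$ be the random posterior after $k$ steps, and set

$$x_k=\mathbb E\delta(q_k)-\mathbb E\delta(q_{k-1})=(-1)^kr_k.$$

Fix $\rho\in[0,1]$. Let $\gamma(x)=\rho x$ for $x\ge0$ and $\gamma(x)=(1-\rho)x$ for $x<0$. Checking odd and even $k$ in (2) gives

$$S(Q)+\rho\sum_k|r_k|^+\ \ge\ -\mathbb E\log P(V)-H(Z)-H(V|Z,U^t,\hat X)+\sum_k\gamma(x_k),\tag{5}$$

with equality if every $r_k\ge0$.

### A. Slopes $\rho\ge1/2$

Here $\gamma$ is subadditive, so $\sum_k\gamma(x_k)\ge\gamma(\sum_kx_k)$. If $\sum_kx_k\le0$, replace $U^t$ by the single variable $U_1'=U^t$. Otherwise, replace it by a constant $U_1'$. In both cases $Q_{V\hat X}$ is unchanged, $r'_1\ge0$, and the left side of (5) does not increase. Since $|a|^+\ge\rho a$, we obtain

$$E_t(R,\Delta)+\rho R\ \ge\ \min_{R'\ge0}\big[E_1(R',\Delta)+\rho R'\big].$$

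This proves part (b).

### B. Convergence

The function $E_t$ is lower semicontinuous by Theorem 1 and convex by time sharing. It is nonincreasing in both arguments and 1-Lipschitz in $R$. Convex duality thus gives

$$E_t(R,\Delta)=\sup_{\rho\in[0,1],\,\lambda\ge0}\big[L_t-\rho R-\lambda\Delta\big],\qquad L_t\triangleq\inf_Q\Big[S(Q)+\rho\sum_k|r_k|^++\lambda\mathbb E d\Big].$$

It suffices to bound $L_{4T}-\inf_tL_t$ uniformly in $(\rho,\lambda)$. This difference is zero for $\rho\ge\frac12$ by Section V-A. We therefore assume $\rho<\frac12$, so that $\gamma(x)=\min\{\rho x,(1-\rho)x\}$.

We use alternating convex envelopes, in the spirit of [7]. Let $\ell=\log|\mathcal V|$ and $d_*(x)=\min_{\hat x}d(x,\hat x)$. For $V\sim q$, define

$$c(q)=\mathbb E[-\log P(V)+\lambda d_*(X)]-H(Z),$$

$$F_0(q)=\min_{Q_{\hat X|V}}\big\{-H(V|Z,\hat X)+\lambda\mathbb E[d(X,\hat X)-d_*(X)]\big\}.$$

The function $F_0$ is convex and takes values in $[-\ell,0]$. Let $\sigma_i=\rho$ for odd $i$ and $\sigma_i=1-\rho$ for even $i$. Define $F_i$ by letting $F_i+\sigma_i\delta$ be the lower convex envelope of $F_{i-1}+\sigma_i\delta$. Equivalently,

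$$F_i(q)=\inf_{Q:\,Q_V=q}\Big\{-H(V|Z,U^i,\hat X)+\lambda\mathbb E[d-d_*]+\sum_{k=1}^i\sigma_{i+1-k}\,x_k\Big\}.\tag{6}$$

The $F_i$ decrease with $i$. They take values in $[-2\ell,0]$, because $\sum_k|x_k|\le I(U^i;V)\le\ell$. Each step in (6) can be assigned to the terminal for which its rate is nonnegative, at the price of one empty message. Equality in (5) then gives

$$L_{2i}\le\inf_q\,[c(q)+F_i(q)].\tag{7}$$

Conversely, suppose that $G\le F_0$ and that $G+\rho\delta$ and $G+(1-\rho)\delta$ are both convex. Jensen's inequality gives $\mathbb EG(q_k)+\gamma(x_k)\ge\mathbb EG(q_{k-1})$. Hence, by (5),

$$L_t\ge\inf_q\,[c(q)+G(q)]\quad\text{for all }t.\tag{8}$$

We now construct such a $G$ that is not much smaller than $F_{2T}$. Set

$$A=\frac1T\sum_{i=1}^TF_{2i-1},\qquad B=\frac1T\sum_{i=1}^TF_{2i}.$$

Then $A+\rho\delta$ and $B+(1-\rho)\delta$ are convex. By monotonicity, $F_{2T}\le A\le F_0$ and $0\le A-B\le2\ell/T$.

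Let $\mu$ be a random pmf on $\mathcal V$ with density proportional to $\prod_v\mu(v)^3$. For $0<\epsilon<1$, write

$$\tilde F(q)=\mathbb EF((1-\epsilon)q+\epsilon\mu),\qquad\zeta=h(\epsilon)+\epsilon\ell.$$

We need three properties of this smoothing.

1. Extended by zero, the density of $\mu$ is twice continuously differentiable. Differentiating it under the integral bounds the second derivative of $\tilde A-\tilde B$ in any unit direction by $2\beta$. Here $\beta=C_0\ell/(T\epsilon^2)$, and $C_0$ is computable from $|\mathcal V|$. Thus $\tilde A-\tilde B+\beta\|q\|_2^2$ is convex.

2. Let $e_Y(q)=\mathbb EH((1-\epsilon)q_Y+\epsilon\mu_Y)-H(q_Y)$, and define $e_Z$ likewise. Both are bounded in absolute value by $\zeta$, and both are convex by the data processing inequality. For $\sigma\in[0,1]$,
$$\sigma\delta+e_Y+e_Z=\sigma\tilde\delta+(1-\sigma)e_Y+(1+\sigma)e_Z.$$

3. We have $\tilde F_i\ge F_i-2\zeta$. To see this, take $Q$ in (6) with $Q_V=(1-\epsilon)q+\epsilon\mu$, and adjoin a bit $\Theta$ indicating the mixture component. Conditioning all terms on $\Theta$ raises the first term by at most $h(\epsilon)$. It changes $x_k$ by $I(U_k;\Theta|Z,U^{k-1})-I(U_k;\Theta|Y,U^{k-1})$, so it raises the sum by at most $h(\epsilon)$. Therefore
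$$F_i((1-\epsilon)q+\epsilon\mu)+2h(\epsilon)\ge(1-\epsilon)F_i(q)+\epsilon F_i(\mu)\ge F_i(q)-2\epsilon\ell.$$

Take

$$G=\tilde A+e_Y+e_Z+\beta\|q\|_2^2-3\zeta-\beta.$$

Properties 1 and 2 give both convexity conditions. Convexity of $F_0$ gives $\tilde A\le\tilde F_0\le F_0+\epsilon\ell$, so $G\le F_0$. Property 3 gives $G\ge F_{2T}-7\zeta-\beta$. By (7) and (8),

$$L_{4T}-\inf_tL_t\le7\zeta+\beta.$$

The choices $T=\lfloor t/4\rfloor$ and $\epsilon=T^{-1/3}$ prove the bound in part (a). For finite $t$ and rational data, (1) minimizes a computable continuous function over a rational polytope. Hence $E_t$ is computable, and the bound extends this to $E_\infty$.

## VI. Uncomputability

This section proves Theorem 2, and its auxiliary notation is independent of Sections III–V. The receiver's observation will contain a *selector*. We design the source so that, for most helper observations, the selector sequences on which a code can succeed satisfy a prescribed pairwise inequality. We design that inequality so that every large family satisfying it encodes a tuple of permutations.

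### A. Subgroup Tests

A *test* consists of a nonempty finite set $\mathcal G$ of generators, a finite set $\mathcal W$ of words in the generators and their inverses, and a function $\tau:\{0,1\}^{\mathcal W}\to[0,1]\cap\mathbb Q$. For permutations $\pi=(\pi_g)_{g\in\mathcal G}$ of a finite set $\Omega$, define

$$\mathrm{val}(\pi)=\frac1{|\Omega|}\sum_{i\in\Omega}\tau\big((\mathbf 1\{w(\pi)i=i\})_{w\in\mathcal W}\big),\qquad\mathrm{val}^\star=\sup_{\Omega,\pi}\mathrm{val}(\pi).$$

A subgroup test of [17] with a rational challenge distribution takes this form after averaging its challenges, and $\mathrm{val}^\star$ is its sofic value. The following result is obtained in [17] by combining its Theorem 7.3 with [18, Theorem 1.1].

**Lemma 2** ([17], [18])**.** No algorithm takes a test and a rational $\epsilon>0$ and returns $\mathrm{val}^\star$ within $\epsilon$.

Fix a test and a positive integer $m$. From now on, $O(\cdot)$ hides constants that are computable from the test and independent of $m$ and $n$. We extend $\tau$ to a multilinear polynomial. On $\{\pm1\}^{\mathcal W}$ it is bounded in absolute value by $\Sigma\triangleq3^{|\mathcal W|}$.

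### B. Selectors and the Pairwise Inequality

We introduce a finite set of *layers*, arranged in chains. Each generator $g$ has a *switch* chain $\mathsf s_g,\mathsf s_g'$ and a *marker* chain $\mathsf m_g,\mathsf m_g'$. Each word $w$ has a chain $w_0,\dots,w_{|w|}$. The first layer of a chain is its *root*, and $f$ denotes the number of roots.

Each generator $g$ owns the following *links* $e=(\text{tail},\text{head})$, with weights $W_e$:

- $(\mathsf s_g,\mathsf s'_g)$ and $(\mathsf m_g,\mathsf m'_g)$, each of weight 1;
- $(w_{k-1},w_k)$, of weight $|w|-k+1$, whenever the $k$th letter of $w$ is $g$;
- $(w_k,w_{k-1})$, of weight $-(|w|-k+1)$, whenever that letter is $g^{-1}$.

For any numbers $x_\ell$ that are indexed by layers and vanish on the roots, telescoping gives

$$\sum_eW_e\,(x_{\mathrm{head}(e)}-x_{\mathrm{tail}(e)})=\sum_\ell x_\ell.\tag{9}$$

A selector $s$ assigns a column $s(\ell)\in\{\pm1\}^m$ to every layer $\ell$. Let $\mathcal S$ be the set of selectors. Operations on columns act row by row. We write $\langle\cdot\rangle$ for the average over rows, and $\mathrm{dist}$ for the fraction of rows in which two columns differ. The *score* of $s$ is

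$$\sigma(s)=\big\langle\tau\big((s(w_0)\,s(w_{|w|}))_{w\in\mathcal W}\big)\big\rangle.$$

Let $\mathrm{in}_g(s)$ and $\mathrm{out}_g(s)$ list the columns at the tails and at the heads of the links of $g$. Both belong to the set $\mathcal B_g$ of arrays $p=(p_e)$ with one column per link of $g$. We write $p_{\mathsf s}$ and $p_{\mathsf m}$ for the columns of the switch link and the marker link.

For permutations $\pi$ of $[n]$, define

$$\mathcal F_\pi=\{\boldsymbol s\in\mathcal S^n:\ \mathrm{out}_g(s_j)=\mathrm{in}_g(s_{\pi_gj})\text{ for all }g,j\}.$$

The root layers of $\boldsymbol s\in\mathcal F_\pi$ are arbitrary and determine all other layers. In particular, $s_j(w_{|w|})=s_{w(\pi)j}(w_0)$. Let $\boldsymbol s$ be uniform on $\mathcal F_\pi$. In each row of $s_j$, the arguments of $\tau$ are then independent, with means $\mathbf 1\{w(\pi)j=j\}$. Writing a bar for the average over the $n$ letters, multilinearity gives

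$$|\mathcal F_\pi|=2^{fmn},\qquad\mathbb E\,\bar\sigma(\boldsymbol s)=\mathrm{val}(\pi).\tag{10}$$

We next define the pairwise inequality. The *checks* of $g$ are the following functions of $p,p'\in\mathcal B_g$, each taken with both signs:

$$\pm\langle p_{\mathsf m}p'_{\mathsf m}\rangle,\qquad\pm\big\langle p_{\mathsf m}p'_{\mathsf m}\,(p_e+p'_e)/2\big\rangle\quad(e\text{ a word link of }g).\tag{11}$$

List the checks of all generators as $\theta_1,\dots,\theta_L$. Set $\nu=1/(8L+8)$, and assign check $c$ the level $\rho_c=-1+4c\nu$. Let $\phi_c$ equal 1 within distance $\nu$ of $\rho_c$, vanish beyond distance $2\nu$, and be linear in between. Let $\phi_0$ equal 0 on $[-1,-\frac12]$, equal 1 on $[0,1]$, and be linear in between. At every point, at most one of $\phi_0,\dots,\phi_L$ is nonzero.

Put $\Pi(\rho)=4-(1+\rho)^2$, $B=1+\sum_e|W_e|$ and $M=2B/\nu^2$. In terms of the *switch overlap* $\rho=\langle p_{\mathsf s}p'_{\mathsf s}\rangle$, define

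$$\psi_g(p,p')=M(1-\phi_0(\rho))\Pi(\rho)+\sum_c\phi_c(\rho)\theta_c(p,p')-\phi_0(\rho)\sum_eW_e\,\mathrm{dist}(p_e,p'_e),\tag{12}$$

where the sums run over the checks and links of $g$. Thus the overlap decides which statistic is measured. Finally, let

$$\kappa(s,s')=\sum_g\big[\psi_g(\mathrm{in}_g(s),\mathrm{in}_g(s'))-\psi_g(\mathrm{out}_g(s),\mathrm{out}_g(s'))\big].$$

Each $\psi_g$ is rational, symmetric, and zero on the diagonal. Changing one bit of a selector changes $\kappa$ and $\sigma$ by $O(1/m)$.

We call $\mathcal F\subseteq\mathcal S^n$ *admissible* if $\bar\kappa(\boldsymbol s,\boldsymbol s')\le1/m$ for all $\boldsymbol s,\boldsymbol s'\in\mathcal F$. Each $\mathcal F_\pi$ is admissible, since the in and out terms cancel. The next lemma shows that no admissible family does much better than these.

**Lemma 3.** Let $\mathcal F\subseteq\mathcal S^n$ be nonempty and admissible.

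(a) We have $\log|\mathcal F|\le(f+O(m^{-1/16}))\,mn$.

(b) If $\log|\mathcal F|\ge(f-\gamma)mn$ with $\gamma\ge m^{-1/16}$, then some $\boldsymbol s\in\mathcal F$ satisfies $\bar\sigma(\boldsymbol s)\le\mathrm{val}^\star+O(\sqrt\gamma)$.

*Proof:* See Section VI-E. ∎

### C. The Source

We first write $\kappa$ as a difference of two Hamming distances. For $A\subseteq\mathcal B_g$, let $\mathrm{cut}_A(p,p')=|\mathbf 1_A(p)-\mathbf 1_A(p')|$. For distinct $x,y\in\mathcal B_g$,

$$\mathbf 1\big\{\{p,p'\}=\{x,y\}\big\}=\tfrac12\big(\mathrm{cut}_{\{x\}}+\mathrm{cut}_{\{y\}}-\mathrm{cut}_{\{x,y\}}\big)(p,p').$$

We can therefore compute an integer $J\ge1$ and write each $J\psi_g$ as a sum of terms $\pm\mathrm{cut}_A$, with repetitions allowed. Index the terms of all generators by $i\in[D]$. For a term $+\mathrm{cut}_A$ of $g$, put $\alpha_i(s)=\mathbf 1_A(\mathrm{in}_g(s))$ and $\beta_i(s)=\mathbf 1_A(\mathrm{out}_g(s))$. For a term $-\mathrm{cut}_A$, exchange in and out. Then

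$$J\kappa(s,s')=\sum_i\mathbf 1\{\alpha_i(s)\ne\alpha_i(s')\}-\sum_i\mathbf 1\{\beta_i(s)\ne\beta_i(s')\}.\tag{13}$$

Take $m$ to be a 32nd power, and set

$$K=m^{31/32},\qquad\mu(s)=2^{\lfloor K\sigma(s)\rfloor},\qquad\Lambda=\sum_{s\in\mathcal S}\mu(s).$$

Choose an integer $q\ge2$ with $q^{1/m}\ge\Lambda|\mathcal S|^2$. For an array $a=(a_i^0,a_i^1)_{i\in[D]}\in[q]^{2D}$, write $a[\alpha(s)]=(a_i^{\alpha_i(s)})_{i\in[D]}$, and define $a[\beta(s)]$ likewise. The source and the two tasks are as follows.

- The helper observes $Y=a$, uniform on $[q]^{2D}$.
- The receiver observes $Z=(s,v)$, where $s$ has pmf $\mu/\Lambda$ and $v$ is uniform on $[q]^D$. The variables $a,s,v$ are independent, and $X=(Y,Z)$.
- The receiver outputs $u\in[q]^D$. Its distortion is 0 if $u=a[\alpha(s)]$, and 1 otherwise.
- The helper outputs $b\in[q]^{2D}$. Its distortion is 0 if $b[\beta(s)]=v$, and 1 otherwise.

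This instance has all the properties listed in Theorem 2. As in Feige's example [23], one lucky guess can meet a requirement in two different copies.

### D. Exponent Analysis

Consider a zero-rate code $\boldsymbol b=g'(\boldsymbol a)$, $\boldsymbol u=g(\boldsymbol s,\boldsymbol v)$. Define

$$\mathcal F(\boldsymbol a)=\big\{\boldsymbol s:\ g\big(\boldsymbol s,\,g'(\boldsymbol a)[\beta(\boldsymbol s)]\big)=\boldsymbol a[\alpha(\boldsymbol s)]\big\}.$$

Given $(\boldsymbol a,\boldsymbol s)$, exactly one $\boldsymbol v$ makes the helper correct. For that $\boldsymbol v$, the receiver is correct if and only if $\boldsymbol s\in\mathcal F(\boldsymbol a)$. With $\mu(\boldsymbol s)=\prod_j\mu(s_j)$, it follows that

$$E_t^{(2)}(0,0,0)=\log(q^D\Lambda)-\Gamma,\qquad\Gamma\triangleq\lim_{n\to\infty}\frac1n\log\max_{g,g'}\ \mathbb E_{\boldsymbol a}\sum_{\boldsymbol s\in\mathcal F(\boldsymbol a)}\mu(\boldsymbol s).\tag{14}$$

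The limit is also the supremum over $n$.

*Lower bound on $\Gamma$.* Let $\pi$ be any tuple of permutations of $[n]$. For each term $i$, one of the permutations $\pi_g^{\pm1}$, say $\pi_i$, satisfies $\beta_i(s_j)=\alpha_i(s_{\pi_ij})$ for all $j$ and all $\boldsymbol s\in\mathcal F_\pi$. Use the code

$$(b^0_{j,i},b^1_{j,i})=(a^0_{\pi_ij,\,i},a^1_{\pi_ij,\,i}),\qquad u_{\pi_ij,\,i}=v_{j,i}.$$

Then $\mathcal F_\pi\subseteq\mathcal F(\boldsymbol a)$ for every $\boldsymbol a$. Applying Jensen's inequality and (10), and taking the supremum over $n$ and $\pi$, we obtain

$$\Gamma\ge fm+K\,\mathrm{val}^\star-1.\tag{15}$$

*Upper bound on $\Gamma$.* Fix any code and two sequences $\boldsymbol s,\boldsymbol s'$. Suppose their $\alpha$-bits differ in $d_\alpha$ places and their $\beta$-bits differ in $d_\beta$ places. Together they select $nD+d_\alpha$ symbols of $\boldsymbol a$ and $nD+d_\beta$ symbols of $\boldsymbol b$. If both lie in $\mathcal F(\boldsymbol a)$, the former symbols are a fixed function of the latter. Since $\boldsymbol a$ is uniform, (13) gives

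$$\mathbb P\{\boldsymbol s,\boldsymbol s'\in\mathcal F(\boldsymbol a)\}\le q^{d_\beta-d_\alpha}=q^{-nJ\bar\kappa(\boldsymbol s,\boldsymbol s')}.$$

By the union bound, $\mathcal F(\boldsymbol a)$ fails to be admissible with probability at most $|\mathcal S|^{2n}q^{-n/m}\le\Lambda^{-n}$. Such $\boldsymbol a$ contribute at most 1 to the expectation in (14).

Now let $\mathcal F(\boldsymbol a)$ be admissible. Partition it according to the integer $\log\mu(\boldsymbol s)$. The number of parts is at most linear in $n$, and each part is admissible. Set $\gamma=\Sigma K/m=\Sigma m^{-1/32}$.

A part with fewer than $2^{(f-\gamma)mn}$ elements has total weight at most $2^{fmn}$. For a larger part, Lemma 3(a) bounds its size. Lemma 3(b) bounds the common weight of its elements, since $\log\mu(\boldsymbol s)\le nK\bar\sigma(\boldsymbol s)$. Hence

$$\Gamma\le fm+O(m^{15/16})+K\big(\mathrm{val}^\star+O(m^{-1/64})\big).$$

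Together with (15), this gives

$$\Big|\frac{\Gamma-fm}K-\mathrm{val}^\star\Big|=O(m^{-1/64}).\tag{16}$$

*Completing the proof.* Given a code of rate $R$, choose the transcript that contributes most to its success probability. Fixing this transcript in both reconstruction maps gives a zero-rate code that retains at least a fraction $2^{-nR}$ of that probability. Therefore

$$0\le E_t^{(2)}(0,0,0)-E_t^{(2)}(R,0,0)\le R.$$

By (14) and (16), an estimate of $E^{(2)}_t(R,0,0)$ within $C$ yields $\mathrm{val}^\star$ within $(C+R)/K+O(m^{-1/64})$. The instance is computable from the test and $m$, and we can compute an $m$ that makes this error as small as desired. This contradicts Lemma 2 and proves Theorem 2.

### E. Proof of Lemma 3

Let $\Omega=[n]\times[m]$ and $N=mn$. We view each layer of a sequence $\boldsymbol s$ as a function on $\Omega$, and write $\mathrm{avg}_i$ for the average over $i\in\Omega$.

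**Step 1: The roots almost determine the sequence.** Let $\boldsymbol S$ be uniform on the members of $\mathcal F$ that have a given value of the root layers. We use the conditioning argument of [24], [25]. Choose rows $r_1,r_2,\dots\in[m]$ independently and uniformly. Let $\mathcal H_k$ consist of $r_1,\dots,r_k$ and all bits of $\boldsymbol S$ in those rows.

Fix $g$ and $j$, and write $x=S_j(\mathsf s'_g)$. By the Cauchy–Schwarz inequality and the law of total variance,

$$\frac1m\sum_{r'}\mathbb E\,\mathrm{Cov}(x_r,x_{r'}|\mathcal H_k)^2\le\mathbb E\,\mathrm{Var}(x_r|\mathcal H_k)-\mathbb E\,\mathrm{Var}(x_r|\mathcal H_{k+1}).$$

The right side telescopes over $k$. Thus for some $k\le\sqrt m$, the left side is at most $m^{-1/2}$ on average over $g,j,r$. Fix this $k$, and let $\boldsymbol S'$ be a conditionally independent copy of $\boldsymbol S$ given $\mathcal H_k$.

Consider the overlap $\rho_{g,j}=\langle S_j(\mathsf s'_g)S'_j(\mathsf s'_g)\rangle$. Its conditional mean is $\frac1m\sum_r\mathbb E[x_r|\mathcal H_k]^2\ge0$. Its conditional variance is

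$$\frac1{m^2}\sum_{r,r'}\Big(\mathbb E[x_rx_{r'}|\mathcal H_k]^2-\mathbb E[x_r|\mathcal H_k]^2\,\mathbb E[x_{r'}|\mathcal H_k]^2\Big)\le\frac2{m^2}\sum_{r,r'}|\mathrm{Cov}(x_r,x_{r'}|\mathcal H_k)|.$$

Hence $\mathbb E|{-\rho_{g,j}}|^+=O(m^{-1/8})$ on average over $g,j$.

The two sequences have the same roots, so the switch overlaps in the in terms of $\kappa$ equal 1. Since $1-\phi_0(\rho)\le2|{-\rho}|^+$, equations (9) and (12) give

$$\kappa(S_j,S'_j)\ge\sum_\ell\mathrm{dist}(S_j(\ell),S'_j(\ell))-O(1)\sum_g|{-\rho_{g,j}}|^+.$$

By admissibility, $\boldsymbol S$ and $\boldsymbol S'$ differ in $O(m^{-1/8})N$ bits in expectation.

A bit with conditional law $(p,1-p)$ differs between the copies with probability $2p(1-p)$, and $h(p)\le2\sqrt{p(1-p)}$. Subadditivity of entropy and Jensen's inequality give $H(\boldsymbol S|\mathcal H_k)=O(m^{-1/16})N$. Also $I(\boldsymbol S;\mathcal H_k)=O(n\sqrt m)$. Therefore at most $2^{O(m^{-1/16})N}$ members of $\mathcal F$ share any value of the roots. This proves part (a).

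**Step 2: Extension to all root values.** Assume the hypothesis of part (b), and put $\varepsilon=\sqrt\gamma$. By Step 1, the root values occurring in $\mathcal F$ have density $2^{-O(\gamma)N}$ in $\{\pm1\}^{fN}$.

Marton's transportation inequality [26] states that a uniform point of $\{\pm1\}^k$ has expected Hamming distance at most $\sqrt{(k/2)\ln(1/p)}$ from any set of density $p$. Here that distance is $O(\varepsilon)N$.

For $\xi\in\{\pm1\}^{fN}$, choose a member of $\mathcal F$ whose roots are nearest to $\xi$, and overwrite its roots by $\xi$. Call the result $\Phi(\xi)$, with layers $\Phi_\ell(\xi)$. For every pair $(\xi,\xi')$ with uniform marginals, the Lipschitz bounds on $\kappa$ and $\sigma$ give

$$\mathbb E\,\bar\kappa(\Phi(\xi),\Phi(\xi'))\le O(\varepsilon),\qquad\min_{\boldsymbol s\in\mathcal F}\bar\sigma(\boldsymbol s)\le\mathbb E\,\bar\sigma(\Phi(\xi))+O(\varepsilon).\tag{17}$$

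**Step 3: Isolating one check.** Fix a check $c$ of a generator $g$. For a vector $z\in[0,1]^\Omega$, we couple $(\xi,\xi')$ in one of two ways.

- *Type I.* The root word layers of $\xi$ and $\xi'$ are independent, and $z$ is deterministic.
- *Type II.* The root word layers are equal, and $z$ may depend on them.

In both cases, given the root word layers, the remaining pairs of bits are independent with uniform marginals. Their correlation is $\rho_c$ on every root switch layer, $z_i$ at position $i$ of $\mathsf m_g$, and 0 on the other root marker layers.

In type II, condition on the root word layers. In either type we then have a product coupling, and its eigenvalue on a Fourier character is the product of the correlations of the bits involved. Every eigenvalue is at least $\rho_c$, because $-1<\rho_c<0$ and all other correlations lie in $[0,1]$. Thus

$$\mathbb E[F(\xi)F(\xi')]\ge\rho_c\quad\text{for every }\{\pm1\}\text{-valued }F.\tag{18}$$

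Consider any generator $g'$, and interpret $\theta_c$ as 0 if $g'\ne g$. When $|\rho-\rho_c|\le\nu$, we have $\psi_{g'}=M\Pi(\rho)+\theta_c$. Elsewhere, $\psi_{g'}\le M\Pi(\rho)+\theta_c+2B$ and $2B\le M(\rho-\rho_c)^2$. Expanding the quadratic $\Pi$ around $\rho_c$ shows that, in all cases,

$$\psi_{g'}\le M\Pi(\rho_c)+M\Pi'(\rho_c)(\rho-\rho_c)+\theta_c.$$

Since $\Pi'(\rho_c)<0$, (18) bounds the expectation of each out term from above by $M\Pi(\rho_c)+\mathbb E\theta_c$.

In an in term, $\rho$ has mean $\rho_c$ and variance at most $1/m$. By Chebyshev's inequality, the expectation of that term is at least $M\Pi(\rho_c)+\mathbb E\theta_c-O(1/m)$. Substituting both bounds in (17) gives

$$\mathbb E\,\bar\theta_c^{\,\mathrm{in}}\le\mathbb E\,\bar\theta_c^{\,\mathrm{out}}+O(\varepsilon).\tag{19}$$

Here the superscript indicates whether $\theta_c$ is evaluated on the $\mathrm{in}_g$ or the $\mathrm{out}_g$ arrays of $\Phi(\xi)$ and $\Phi(\xi')$.

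**Step 4: Each marker defines a permutation.** Fix $g$. Let $y_i$ be bit $i$ of $\xi$ in layer $\mathsf m_g$, and let $F_i(\xi)$ be bit $i$ of $\Phi(\xi)$ in layer $\mathsf m'_g$. Apply (19) to the first pair of checks in (11), with type I couplings. For each sign, under its own coupling, we obtain

$$\pm\,\mathrm{avg}_i\,z_i\le\pm\,\mathrm{avg}_i\,\mathbb E[F_i(\xi)F_i(\xi')]+O(\varepsilon).\tag{20}$$

We use (20) three times. All Fourier weights below are averaged over $i$.

- Take the plus sign and $z\equiv1$. A character involving a bit outside $\mathsf m_g$ has eigenvalue at most $(1-4\nu)^2$. Such characters therefore carry weight $O(\varepsilon)$.
- Take the minus sign and $z\equiv0$. Given the first conclusion, the constant character carries weight $O(\varepsilon)$.
- Take the plus sign and $z\equiv\frac12$. Characters of degree at least two inside $\mathsf m_g$ have eigenvalue at most $\frac14$. Given the first two conclusions, they also carry weight $O(\varepsilon)$.

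Thus all but $O(\varepsilon)$ of the weight lies on the single bits of $\mathsf m_g$.

The Friedgut–Kalai–Naor theorem [27] states that a Boolean function with Fourier weight $1-\eta$ on degree one differs from some signed coordinate with probability at most $C_1\eta$, where $C_1$ is an absolute constant. If this probability is below $\frac14$, that coordinate carries weight above $\frac14$. It is therefore a bit of $\mathsf m_g$ for all but $O(\varepsilon)N$ indices $i$. We obtain a map $\iota:\Omega\to\Omega$ and signs $\chi_i$ with

$$\mathrm{avg}_i\,\mathbb P\{F_i\ne\chi_i\,y_{\iota(i)}\}=O(\varepsilon).\tag{21}$$

Now use (20) with the plus sign, taking $z$ to be the indicator of $\Omega\setminus\iota(\Omega)$. By (21), the right side is $O(\varepsilon)$. Hence $\iota$ misses only $O(\varepsilon)N$ points, and changing that many of its values turns it into a permutation $\pi_g$ of $\Omega$. Equation (21) remains true with $\pi_g$ in place of $\iota$.

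**Step 5: The word layers follow these permutations.** Let $(\ell,\ell')$ be a word link of $g$, and consider its checks in (11) under type II couplings. These couplings are symmetric and satisfy $\mathbb E[y_iy_i'|\xi]=z_i$. The signs $\chi_i$ cancel in the product $F_i(\xi)F_i(\xi')$. Up to the sign of the check, (21) thus gives

$$\mathbb E\,\bar\theta_c^{\,\mathrm{in}}=\mathrm{avg}_i\,\mathbb E[z_i\Phi_\ell(\xi)_i],\qquad\mathbb E\,\bar\theta_c^{\,\mathrm{out}}=\mathrm{avg}_i\,\mathbb E[z_{\pi_gi}\Phi_{\ell'}(\xi)_i]+O(\varepsilon).$$

The main terms do not depend on $\rho_c$. Applying (19) with both signs yields

$$\Big|\mathrm{avg}_i\,\mathbb E\big[z_{\pi_gi}\big(\Phi_{\ell'}(\xi)_i-\Phi_\ell(\xi)_{\pi_gi}\big)\big]\Big|=O(\varepsilon).\tag{22}$$

By linearity, (22) holds for every $z\in[-1,1]^\Omega$ that is a function of the root word layers.

Say that two random layers are *close* if they differ in an expected $O(\varepsilon)$ fraction of positions. Let $\Psi$ be a $\{\pm1\}^\Omega$-valued function of the root word layers. Equation (22) has two consequences.

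- If $\Phi_\ell$ is close to $\Psi$, the choice $z=\Psi$ shows that $\Phi_{\ell'}$ is close to $\Psi\circ\pi_g$.
- If $\Phi_{\ell'}$ is close to $\Psi$, the choice $z=\Psi\circ\pi_g^{-1}$ shows that $\Phi_\ell$ is close to $\Psi\circ\pi_g^{-1}$.

By induction along the chain of a word $w$, the layer $\Phi_{w_{|w|}}$ is close to $\Phi_{w_0}\circ w(\pi)$. The layers $\Phi_{w_0}$ are independent and uniform. The calculation leading to (10) therefore gives

$$\mathbb E\,\bar\sigma(\Phi(\xi))=\mathrm{val}(\pi)+O(\varepsilon)\le\mathrm{val}^\star+O(\varepsilon).$$

Together with (17), this proves part (b). ∎

## VII. Concluding Remarks

With one reconstruction, the strong converse exponent of two-way remote source coding is single-letter for each fixed number of messages and computable under unlimited interaction. A second reconstruction makes the exponent uncomputable, and the same holds for the parallel repetition rate of classical games.

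The alphabets in our reduction grow with the test, and the resulting games have very small values. We have not shown that a single fixed game has an uncomputable rate. We also leave open whether $\omega_\infty(G)$ itself, rather than its logarithm, can be approximated within a small fixed additive constant.

## References

[1] R. Dobrushin and B. Tsybakov, "Information transmission with additional noise," *IRE Trans. Inf. Theory*, 1962.

[2] H. Wu and H. Joudeh, "Strong converse exponent for remote lossy source coding," arXiv:2501.14620, 2025.

[3] W. Kang, D. Cao, and N. Liu, "Deception with side information in biometric authentication systems," *IEEE Trans. Inf. Theory*, 2015.

[4] S. Watanabe, "Tight exponential strong converses for lossy source coding with side-information and distributed function computation," arXiv:2504.16380, 2025.

[5] Y. Oohama, "Exponential strong converse for source coding with side information at the decoder," *Entropy*, 2018.

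[6] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, 1985.

[7] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," *IEEE Trans. Inf. Theory*, 2013.

[8] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Trans. Inf. Theory*, 2014.

[9] M. Braverman and J. Schneider, "Information complexity is computable," in *Proc. ICALP*, 2016.

[10] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

[11] D. Suruga, "The exact communication threshold for parallel repetition," arXiv:2611.01339, 2026.

[12] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[13] U. Feige and L. Lovász, "Two-prover one-round proof systems: Their power and their problems," in *Proc. STOC*, 1992.

[14] B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, and D. Steurer, "Rounding parallel repetitions of unique games," in *Proc. FOCS*, 2008.

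[15] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.

[16] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383, 2020.

[17] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110, 2024.

[18] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173, 2025.

[19] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, 2023.

[20] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[21] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[22] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

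[23] U. Feige, "On the success probability of the two provers in one-round proof systems," in *Proc. Structure in Complexity Theory Conf.*, 1991.

[24] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[25] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[26] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[27] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, 2002.
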